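# An Optimal Trade-Off Between the Two Gradient Oracles in Min-Max Games Under the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth min-max games in which the maximizing player's problem satisfies the Polyak-Łojasiewicz (PL) condition, and we count the gradients of the two players separately. Let $\ell$ be a common smoothness constant, $\kappa$ the condition number, $\Delta$ a bound on the initial gaps, and $Q=\ell\Delta/\varepsilon^2$. Assume that $\kappa$ and $Q$ exceed an absolute constant. We prove that a deterministic algorithm which finds an $\varepsilon$-stationary point in every dimension, using at most $N_\theta$ gradients of the minimizer and $N_\alpha$ gradients of the maximizer, must satisfy

$$N_\theta=\Omega(Q\sqrt\kappa),\qquad N_\alpha=\Omega(Q\kappa),\qquad N_\theta N_\alpha=\Omega(Q^2\kappa^2).$$

When also $Q\ge\log\kappa$, a multi-step descent-ascent method with momentum attains every point of this frontier up to constant factors. Thus each of the first two bounds can be attained, but no deterministic algorithm attains both as $\kappa$ grows.

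## 1 Problem Formulation

We are interested in the zero-sum game

$$\min_\theta\max_\alpha\ f(\theta,\alpha),\tag{1}$$

with value function $g(\theta)=\max_\alpha f(\theta,\alpha)$ and $g^*=\inf g$. The solution concept is that of Sanjabi, Razaviyayn and Lee [1].

**Definition 1.1 (Approximate Stationarity).** A point $(\theta,\alpha)$ is $\varepsilon$-stationary if $\|\nabla_\theta f(\theta,\alpha)\|\le\varepsilon$ and $\|\nabla_\alpha f(\theta,\alpha)\|\le\varepsilon$.

We work with the PL-games of [1], taking their three Lipschitz constants equal and starting from the origin.

**Assumption 1.1.** The function $f$ is twice continuously differentiable, and each partial gradient is $\ell$-Lipschitz in each argument. For every $\theta$, the maximum over $\alpha$ is attained and

$$\tfrac12\|\nabla_\alpha f(\theta,\alpha)\|^2\ge\mu\,\big(g(\theta)-f(\theta,\alpha)\big)\quad\text{for all }\alpha .$$

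Finally, $g(0)-g^*\le\Delta$ and $g(0)-f(0,0)\le\Delta$.

We write $\kappa=\ell/\mu\ge1$ and $Q=\ell\Delta/\varepsilon^2$. A *$\theta$-call* returns $f$ and $\nabla_\theta f$ at a point of the algorithm's choice. An *$\alpha$-call* returns $f$ and $\nabla_\alpha f$.

**Definition 1.2 (Sufficient Budget).** The pair $(N_\theta,N_\alpha)$ is *sufficient* if some deterministic algorithm, given $\ell,\mu,\Delta,\varepsilon$, returns an $\varepsilon$-stationary point of every game satisfying Assumption 1.1, in every dimension, using at most $N_\theta$ $\theta$-calls and $N_\alpha$ $\alpha$-calls.

Query points are unrestricted. Our aim is to describe all sufficient budgets.

## 2 A Product Lower Bound on the Two Gradient Counts

The guarantee in [1] is stated separately for the two oracles. In our notation, its multi-step method makes $O(Q\kappa)$ $\theta$-calls and $\widetilde O(Q\kappa^2)$ $\alpha$-calls. Yang et al. [3] reduced both counts to $O(Q\kappa)$. Pan and Li [4] proved that $\Omega(Q\kappa)$ calls to the joint oracle are needed to reach $\|\nabla g\|\le\varepsilon$ deterministically. If $f$ is strongly concave in $\alpha$, the joint complexity for that criterion falls to $\widetilde\Theta(Q\sqrt\kappa)$ [5, 6].

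These results leave open whether a PL-game can be solved with $Q\sqrt\kappa$ $\theta$-calls and $Q\kappa$ $\alpha$-calls together. Convex problems suggest that it can, since gradient sliding often attains the optimal count for several oracles at once [7, 8]. (See [9] for separately priced partial gradients in convex-concave games.) The third inequality below rules this out.

**Theorem 2.1.** *There are absolute constants $c_0,C_0>0$ such that, if $\kappa\ge C_0$ and $Q\ge C_0$, every sufficient budget satisfies*

$$N_\theta\ge c_0Q\sqrt\kappa,\qquad N_\alpha\ge c_0Q\kappa,\qquad N_\theta N_\alpha\ge c_0Q^2\kappa^2.\tag{2}$$

*This remains true for $C^\infty$ games. It also remains true if the output only has to satisfy $\|\nabla_\theta f(\theta,\alpha)\|\le\varepsilon$, or only $\|\nabla g(\theta)\|\le\varepsilon$.*

For the criterion $\|\nabla g\|\le\varepsilon$, the first inequality has the order of the bounds in [5, 6], and the second is implicit in [4]. The product bound is the main new statement.

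The hard game has two routes. For an integer $m\lesssim\sqrt\kappa$, it contains about $Q\kappa/m$ gates that must be passed in order. Each gate can be passed either by one $\theta$-call or by about $m^2$ $\alpha$-calls. The second route is what makes the game PL. An algorithm can mix the routes, but it must pay

$$m\,N_\theta+N_\alpha/m\ \gtrsim\ Q\kappa .$$

Choosing $m$ against the budget gives the product bound.

Several ingredients come from earlier work. We use the zero-chains and resisting oracle of [10], the insertion of inner chains from [5, 6], PL chains as in [11], and their rescaling by a variable factor as in [4]. Our "rods" resemble the primal-dual stages of [12], where a correction term is also used to handle game stationarity. The new ingredient is the gate with two routes.

## 3 Attaining the Trade-Off in Min-Max Games

Dividing $f,\mu,\Delta,\varepsilon$ by $\ell$, we may assume $\ell=1$. Fix an integer $1\le m\le\sqrt\kappa$ and set

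$$p=64m^2,\qquad \tau=\frac1{32m},\qquad J=\lceil 50\kappa/m^2\rceil,\qquad R=\lceil\log_2(400\kappa)\rceil .$$

The algorithm works on the smoothed functions

$$\tilde f(v,\alpha)=\min_\theta\Big\{f(\theta,\alpha)+\tfrac p2\|\theta-v\|^2\Big\},\qquad \tilde g(v)=\min_\theta\Big\{g(\theta)+\tfrac p2\|\theta-v\|^2\Big\}.$$

Its state is a triple $S=(v,\alpha,h)$, in which $h$ estimates $H(v,\alpha)=\nabla_v\tilde f(v,\alpha)$. We measure the error of a state by

$$W(S)=\tilde g(v)-\tilde f(v,\alpha)+\|h-H(v,\alpha)\|^2\ \ge 0 .$$

> **Algorithm 1: Multi-step Descent Ascent with Momentum**
>
> **Track**$(v,\alpha,h)$. Repeat the following round $J$ times, then return $(v,\alpha,h)$:
> - set $\theta=v-h/p$;
> - perform $m^2$ steps $\alpha\leftarrow\alpha+\nabla_\alpha f(\theta,\alpha)$;
> - set $h\leftarrow\nabla_\theta f(\theta,\alpha)$.
>
> **Phase**$_c(v,\alpha,h)$. Set $x_0=z_0=v$. For $k=0,\dots,128m$:
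> - set $v_k=(x_k+\tau z_k)/(1+\tau)$ and $(v_k,\alpha,h)\leftarrow\mathrm{Track}(v_k,\alpha,h)$;
> - set $G_k=h+4(v_k-c)$;
> - set $x_{k+1}=v_k-\tau^2G_k$ and $z_{k+1}=(1-\tau)z_k+\tau v_k-\tau G_k$.
>
> Return the last state produced by Track.
>
> **Main.**
> 1. Start from $S=(v,\alpha,h)=(0,0,0)$, apply Track $R$ times, and set $b=2\Delta$.
> 2. While $b>\varepsilon^2/64$: set $c=v$, then $S\leftarrow\mathrm{Phase}_c(S)$, then $b\leftarrow b/2+8\|v-c\|^2$.
> 3. Set $c=v$, apply $\mathrm{Phase}_c$ $R$ times, and return $(v-h/p,\alpha)$.

The inner routine refreshes the $\theta$-gradient only once per $m^2$ ascent steps. The next lemma shows that this is often enough.

**Lemma 3.1.** *Track makes $O(\kappa/m^2)$ $\theta$-calls and $O(\kappa)$ $\alpha$-calls, and it multiplies $W$ by at most $\rho=10^{-5}$.*

A phase is Nesterov's method [13] applied to a proximal subproblem, as in Catalyst [14], with an inexact oracle in the sense of [15]. Constant relative accuracy suffices at every level. Related warm-start arguments remove logarithms for concave inner problems in [12, 16].

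**Theorem 3.2.** *Under Assumption 1.1, for every integer $1\le m\le\sqrt\kappa$, Algorithm 1 returns an $\varepsilon$-stationary point that also satisfies $\|\nabla g(\theta)\|\le\varepsilon$. Its call counts are*

$$N_\theta=O\big((Q+\log2\kappa)\,\kappa/m\big),\qquad N_\alpha=O\big((Q+\log2\kappa)\,\kappa m\big).$$

**Corollary 3.3.** *Let $\kappa\ge C_0$ and $Q\ge\max\{C_0,\log\kappa\}$. Up to absolute constants, the inequalities (2) are necessary and sufficient for a budget. If a $\theta$-call costs $P>0$ and an $\alpha$-call costs $1$, the optimal deterministic worst-case cost is*

$$\Theta\big(Q\max\{\kappa,\ \kappa\sqrt P,\ P\sqrt\kappa\}\big).$$

*Proof.* Suppose $N_\theta\ge CQ\sqrt\kappa$, $N_\alpha\ge CQ\kappa$ and $N_\theta N_\alpha\ge C^2Q^2\kappa^2$ for a large constant $C$. Take $m=\lfloor\max\{1,CQ\kappa/N_\theta\}\rfloor\le\sqrt\kappa$. Then $Q\kappa/m\le2N_\theta/C$ and $Q\kappa m\le N_\alpha/C$, so Theorem 3.2 applies.

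A worst-case cost $B$ makes $(B/P,B)$ sufficient. Conversely, that budget costs at most $2B$. Substituting it in (2) gives the second claim. ∎

**Remark 3.4.** In this regime the $\theta$-count of [1] can be improved by a factor $\sqrt\kappa$ and no more, and doing so forces $\Omega(Q\kappa^{3/2})$ $\alpha$-calls. At the other end, a method with the optimal $\alpha$-count needs $\Omega(Q\kappa)$ $\theta$-calls, so the method of [3] lies on the frontier. At price $P=\sqrt\kappa$ the optimal cost is $\Theta(Q\kappa^{5/4})$, although the two separate bounds give only $\Omega(Q\kappa)$. We make no claim about randomized algorithms or fixed dimension.

## A Proofs

We use two known facts about PL-games. First, $g$ is differentiable, and $\nabla g(\theta)=\nabla_\theta f(\theta,\alpha^*)$ for every maximizer $\alpha^*$ ([1]; [2, Lemma A.5]). Second, every $\alpha$ lies within distance $\|\nabla_\alpha f(\theta,\alpha)\|/\mu$ of a maximizer [17, Theorem 2]. The two subsections below use separate notation.

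### A.1 Proof of Theorem 2.1

Fix integers $m,a,T\ge1$, and put $n=m^2$ and $M=am$. Let $\delta=10^{-4}$. The parameter $\eta>0$ will be chosen last, and no constant depends on it.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$, with $|\chi'|\le3$. Define

$$\Gamma(\sigma;v,y,y')=\sigma v\,\Big[1-\chi\Big(\frac\sigma\eta\Big)\Big]\chi\Big(\frac v{\delta\sigma}\Big)\chi\Big(\frac{4y}\sigma\Big)\chi\Big(\frac{4y'}\sigma\Big),$$

with $\Gamma=0$ at $\sigma=0$. Call this term *closed* if $|y|,|y'|<|\sigma|/4$. On the support of $\Gamma$, the $k$-th derivatives of each cutoff factor are $O(|\sigma|^{-k})$. The product rule and $|t\chi'(t)|\le3$ give the following.

- **(G1)** $\Gamma$ is $C^\infty$, and its second derivatives are bounded by an absolute constant.
- **(G2)** $\Gamma$ and $\nabla\Gamma$ vanish unless the term is closed and $|\sigma|>\eta/2$.
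- **(G3)** $|\Gamma|\le\delta\sigma^2$ and $|\partial_v\Gamma|\le4|\sigma|$. The other first partials are at most $13\delta|\sigma|$ in absolute value.
- **(G4)** At $v=0$, all first partials except $\partial_v\Gamma$ vanish. If also $y=y'=0$, and $\sigma=0$ or $|\sigma|\ge\eta$, then $\partial_v\Gamma=\sigma$.

Thus $\Gamma$ cancels the force that $\sigma$ exerts on $v$ as long as $y$ and $y'$ are zero.

We also need a correction term. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$, to $t^2/8$ on $[\frac12,\frac32]$, and to $\frac12$ on $[3,\infty)$. With $z=s-x$, put

$$D(s,x)=-z|z|\,[1-\chi(4z/\eta)]\,\psi(s/z),$$

and $D=0$ at $z=0$. This function is $C^\infty$, with second derivatives bounded by an absolute constant. It satisfies

$$|D|\le \tfrac12z^2,\qquad(\partial_s+\partial_x)D\le0,\qquad D=-\tfrac18s|s|\ \text{ if }|x|<\tfrac14|s|\text{ and }|s|>\tfrac12\eta .\tag{3}$$

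**Links.** For $z,u\in\mathbb R$ and $w\in\mathbb R^n$, write $\sigma=u/n$ and set

$$\Lambda(z;u,w)=\frac n2(\sigma-z)^2+\frac12\sum_{k=1}^n(w_k-\sigma)^2+\sum_{k=2}^n\Gamma(\sigma;w_k,w_{k-1},0).$$

**Lemma A.1.** *We have $\Lambda\ge\frac18(z-w_n)^2$, and $\Lambda=0$ at $u=nz$, $w=z\mathbf 1$. With $\nu=\|\nabla_{u,w}\Lambda\|$,*

$$|z-w_n|\le24\nu,\qquad\Lambda\le150\,n\nu^2 .$$

*Proof.* If the $k$-th $\Gamma$-term is nonzero, then $|w_k|\le\delta|\sigma|$, so that term is at most $\frac14(w_k-\sigma)^2$ in absolute value. Hence

$$\Lambda\ge\tfrac12(\sigma-z)^2+\tfrac14(w_n-\sigma)^2\ge\tfrac18(z-w_n)^2 .$$

At $u=nz$, $w=z\mathbf 1$ no term is closed, so $\Lambda=0$.

Suppose some term is closed, and take the least $k$ with $|w_k|<|\sigma|/4$. The term with $v=w_k$ is absent or not closed. Therefore $|\partial_{w_k}\Lambda|\ge(\frac34-13\delta)|\sigma|$, and $|\sigma|\le2\nu$. If no term is closed, all $\Gamma$-terms and their gradients vanish.

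In both cases (G3) gives $|w_k-\sigma|\le11\nu$ for all $k$. The identity

$$\partial_u\Lambda=(\sigma-z)-\frac1n\sum_k(w_k-\sigma)+\frac1n\sum_k\partial_\sigma\Gamma$$

then gives $|\sigma-z|\le13\nu$. Both remaining claims follow. ∎

**Cells.** A cell has minimizer variables $s,s',x_1,\dots,x_a\in\mathbb R$. Its maximizer variables are $u_1,\dots,u_{a+1}\in\mathbb R$ and $w_1,\dots,w_a\in\mathbb R^n$. Define

$$E=\sum_{j=1}^a\Big[\Lambda(s-x_j;u_j,w_j)+\Gamma(s;u_{j+1},x_j,w_{j,n})\Big]+\frac{an}2\Big(\frac{u_{a+1}}{an}-(s-s')\Big)^2,$$

$$A=\frac{an}2(s-s')^2+\sum_{j=1}^a\Big[\frac n2(s-x_j)^2+D(s,x_j)\Big].$$

We call $\Gamma(s;u_{j+1},x_j,w_{j,n})$ *gate $j$*. It is opened either by the minimizer's $x_j$ or by the maximizer's $w_{j,n}$.

**Lemma A.2.** *For all values of the minimizer variables, $\min_{u,w}E=0$ and $E\le C_1an\|\nabla_{u,w}E\|^2$, where $C_1$ is absolute.*

*Proof.* Write $z_j=s-x_j$ and $\Lambda_j=\Lambda(z_j;u_j,w_j)$. If gate $j$ is closed, then

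$$|z_j-w_{j,n}|>|s|/2.\tag{4}$$

In that case $\Lambda_j\ge s^2/32\ge\delta s^2$, which dominates the gate. So $E\ge0$. Equality holds at $u_j=nz_j$, $w_j=z_j\mathbf 1$, $u_{a+1}=an(s-s')$, since there (4) fails and no gate is closed.

Let $\nu=\|\nabla_{u,w}E\|$ and $\nu_j=\|\nabla_{u_j,w_j}\Lambda_j\|$. Suppose some gate is closed, and let $j$ be the first. Gate $j-1$ contributes nothing, so $\nu_j\le\nu+13\delta|s|$. By (4) and Lemma A.1, $|s|\le48\nu_j$. Hence $|s|\le60\nu$.

Whether or not a gate is closed, (G2) and (G3) now show that each gate has value $O(\nu^2)$ and gradient $O(\nu)$. Consequently every $\nu_j$ is $O(\nu)$, and so is $|u_{a+1}/(an)-(s-s')|$. Summing the bounds $\Lambda_j\le150n\nu_j^2$ completes the proof. ∎

**The game.** For $t=1,\dots,T$, *rod $t$* consists of scalars $s_{t,0},\dots,s_{t,m}$ and $m$ cells. Cell $i$ has $(s,s')=(s_{t,i-1},s_{t,i})$ and its own variables $x,u,w$. Write $b_t=s_{t,0}$ and $e_t=s_{t,m}$, put $e_0=1$, and define

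$$\Omega=\sum_{t=1}^T\Big\{e_t\big[1-\chi(e_t/2)\big]-b_t\big[1-\chi(b_t/\delta)\chi(e_{t-1})\big]\Big\},\qquad f_\eta=M\Omega+\sum_{\text{cells}}(A-E).$$

The Euclidean coordinates of $\alpha$ are all the $u$'s and $w$'s. Those of $\theta$ are all the $x$'s, together with $\sqrt M\,b_t$, $\sqrt M\,e_t$, and $\sqrt a\,s_{t,i}$ for $0<i<m$. Let $g_\eta=\max_\alpha f_\eta$.

**Lemma A.3.** *The function $f_\eta$ is $C^\infty$ and has the following properties.*

1. *Its Hessian has norm at most an absolute constant $\ell_0$.*
2. *It is a PL-game with constant $1/(2C_1an)$.*
3. *$f_\eta(0,0)=g_\eta(0)=0$ and $\inf g_\eta\ge-4MT$.*
4. *If $e_T=0$, then $\|\nabla_\theta f_\eta(\theta,\alpha)\|\ge\sqrt M/4$ for every $\alpha$.*

*Proof.* (1) Expanding the squares gives

$$\begin{aligned}A-E={}&u_{a+1}(s-s')-\frac{u_{a+1}^2}{2an}\\&+\sum_{j=1}^a\Big[u_j(s-x_j)-\frac{u_j^2}{2n}-\frac12\sum_k\Big(w_{j,k}-\frac{u_j}n\Big)^2+D(s,x_j)\Big]-\sum\Gamma ,\end{aligned}\tag{5}$$

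where the last sum contains all $\Gamma$-terms of the cell. Each term has bounded second derivatives in its own arguments. The argument $s$ occurs in $O(a)$ terms, the argument $u_j/n$ in $O(n)$ terms, and every other argument in $O(1)$ terms.

So the second derivative of (5) along a direction, whose components we denote by dots, is

$$O\big(a\dot s^2+\dot s'^2+\|\dot x\|^2+\|\dot u\|^2+\|\dot w\|^2\big).$$

That of $M\Omega$ is $O\big(M\sum_t(\dot b_t^2+\dot e_t^2)\big)$. By our choice of coordinates, the total is at most a constant times the squared length of the direction.

(2) Different cells have disjoint maximizer variables. By Lemma A.2, $g_\eta=M\Omega+\sum A$ and $g_\eta-f_\eta=\sum E\le C_1an\|\nabla_\alpha f_\eta\|^2$.

(3) The values at the origin are immediate. By (3), $A\ge\frac{an}2(s-s')^2$. By Cauchy-Schwarz and $an/m=M$,

$$g_\eta\ge M\sum_t\Big[(e_t-b_t)-3+\tfrac12(e_t-b_t)^2\Big]\ge-4MT .$$

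(4) Take the least $t\ge1$ with $|e_t|\le1$, so that $\chi(e_{t-1})=0$. Increase all $s$- and $x$-variables of rod $t$ at unit rate. This direction has squared length at most $4M$. Along it, $\Omega$ changes at rate at most $-1+3\delta\le-\frac12$.

In (5), only the gates and the $D$-terms change, and the $D$-terms never increase. If gate $j$ has nonzero gradient, it changes at rate at most $26\delta|s|$ in absolute value. But then (G2) and (3) show that $D(s,x_j)$ changes at rate $-|s|/4$. Hence the directional derivative of $f_\eta$ is at most $-M/2$, which proves the claim. ∎

**Order of discovery.** At any fixed point, the value and gradient of $f_\eta$ do not depend on $\eta$ once $\eta$ is small enough. Indeed, each $\Gamma$- or $D$-term has a scale, namely $\sigma$, $s$ or $z$. If the scale is zero, the term vanishes near the point. Otherwise its $\eta$-dependent factor equals $1$ near the point for small $\eta$. Call these the *limiting* value and gradient.

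Assign consecutive ranks $1,2,\dots$ to the variables, going through the rods and cells in order. Within a cell the order is

$$s,\quad u_1,\ w_{1,1},\dots,w_{1,n},\quad\dots,\quad u_a,\ w_{a,1},\dots,w_{a,n},\quad u_{a+1},\quad s'.$$

Consecutive cells of a rod share an $s$-variable, and $b_{t+1}$ follows $e_t$. Give $x_j$ the same rank as $w_{j,n}$. The last rank belongs to $e_T$ and is at least $Tman$.

**Lemma A.4.** *Suppose that all variables of rank greater than $r$ are zero. Then the limiting partial derivative vanishes*

- *for every $s$-, $u$- or $w$-variable of rank at least $r+2$, and*
- *for every $x_j$ whose $u_j$ has rank greater than $r$.*

*Proof.* We read the derivatives from (5).

For $w_{j,1}$, both $u_j$ and $w_j$ are zero, so $\Lambda_j$ contributes nothing. For $w_{j,k}$ with $k\ge2$, we have $w_{j,k-1}=w_{j,k}=0$. The quadratic part contributes $u_j/n$, which (G4) cancels. In both cases, the $\Gamma$-term in which $w_{j,k}$ appears as $y$ or $y'$ has $v=0$ and contributes nothing.

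For $u_1$, all variables of the cell are zero. For $u_j$ with $j\ge2$, the quadratic part contributes $s$. Since $x_{j-1}=w_{j-1,n}=0$, gate $j-1$ cancels it by (G4).

For an $s$-variable, the cell that it starts is entirely zero, and the cell that it ends contributes $-u_{a+1}=0$. If the variable is $e_t$, then $e_t=b_{t+1}=0$, so $\partial_{e_t}\Omega=0$. If it is $b_t$, then $t\ge2$ and $b_t=e_{t-1}=0$, so $\partial_{b_t}\Omega=0$.

For $x_j$, we have $u_j=u_{j+1}=x_j=0$, so the derivative is $\partial_xD(s,0)$. This vanishes by (3) if $s\ne0$, and because $D$ vanishes near the origin if $s=0$. ∎

*Proof of Theorem 2.1.* Let $\bar\kappa=\kappa/(2C_1\ell_0)$ and $T=\lfloor Q/(256\ell_0)\rfloor$. Both are at least $1$ if $C_0$ is large. For an integer $1\le m\le\sqrt{\bar\kappa}$, take $a=\lfloor\bar\kappa/m^2\rfloor\ge\bar\kappa/(2m^2)$. Given matrices $U,V$ with orthonormal columns, put

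$$F(\theta,\alpha)=\frac{\ell\lambda^2}{\ell_0}\,f_\eta\Big(\frac{U^\top\theta}\lambda,\frac{V^\top\alpha}\lambda\Big),\qquad\lambda=\frac{8\ell_0\varepsilon}{\ell\sqrt M}.$$

By Lemma A.3, $F$ satisfies Assumption 1.1. Moreover, whenever the $e_T$-coordinate of $U^\top\theta$ is zero, $\|\nabla_\theta F(\theta,\alpha)\|\ge2\varepsilon$ for all $\alpha$. Taking $\alpha$ to be a maximizer, the same bound holds for the gradient of the value function.

Run an algorithm with budget $(N_\theta,N_\alpha)$ in a sufficiently large dimension. We maintain a counter $r$, initially $0$, and the columns of $U,V$ of rank at most $r$.

At each call, compute the coordinates of rank at most $r$ from the known columns and set the others to zero. Answer with the limiting value and partial gradient, scaled as in $F$. By Lemma A.4, the answer involves only ranks up to the new counter given by this table.

| Type of rank $r+1$ | After a $\theta$-call | After an $\alpha$-call |
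|---|---|---|
| an $s$-variable | $r+1$ | $r$ |
| a $u$-variable | $r$ | $r+1$ |
| $w_{j,k}$ | the rank of $x_j$, at most $r+n$ | $r+1$ |

Choose each new column as a unit vector orthogonal to the previous columns and to all queries so far, including the current one. At termination, choose the remaining columns in the same way and orthogonal to the output as well. Finally, take $\eta$ so small that the finitely many limiting answers are exact. The transcript is then a true run of the algorithm on $F$.

If the algorithm succeeds, its output has $e_T\ne0$, so the counter must have reached the last rank. By the table, each $s$-rank needs its own $\theta$-call and each $u$-rank needs its own $\alpha$-call. Also, a $\theta$-call advances the counter by at most $n$, and an $\alpha$-call by at most $1$. Hence $N_\theta\ge Tm$, $N_\alpha\ge Tma$ and $nN_\theta+N_\alpha\ge Tman$. That is, for every integer $1\le m\le\sqrt{\bar\kappa}$,

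$$N_\theta\ge Tm,\qquad N_\alpha\ge\frac{T\bar\kappa}{2m},\qquad mN_\theta+\frac{N_\alpha}m\ge\frac{T\bar\kappa}2 .\tag{6}$$

The choices $m=\lfloor\sqrt{\bar\kappa}\rfloor$ and $m=1$ give $N_\theta\ge T\sqrt{\bar\kappa}/2$ and $N_\alpha\ge T\bar\kappa/2$. For the product, let $m^*=\sqrt{N_\alpha/N_\theta}$.

- If $m^*\le1$, then $N_\theta N_\alpha\ge N_\alpha^2\ge T^2\bar\kappa^2/4$.
- If $m^*\ge\sqrt{\bar\kappa}$, then $N_\theta N_\alpha\ge\bar\kappa N_\theta^2\ge T^2\bar\kappa^2/4$.
- Otherwise take $m=\lfloor m^*\rfloor\ge m^*/2$ in (6), which gives $3\sqrt{N_\theta N_\alpha}\ge T\bar\kappa/2$.

Since $T=\Theta(Q)$ and $\bar\kappa=\Theta(\kappa)$, this proves (2). ∎

### A.2 Proof of Theorem 3.2

Recall that $\ell=1$. The minimizer defining $\tilde f(v,\alpha)$ is $\hat\theta(v,\alpha)=v-H(v,\alpha)/p$, and

$$H(v,\alpha)=\nabla_\theta f\big(v-H(v,\alpha)/p,\ \alpha\big).$$

This identity shows that $H$ is $2$-Lipschitz in each argument. Likewise, $\nabla_\alpha\tilde f=\nabla_\alpha f(\hat\theta,\alpha)$ is $2$-Lipschitz in $\alpha$. For a state, write $e=\tilde g(v)-\tilde f(v,\alpha)\ge0$ and $r=\|h-H(v,\alpha)\|$, so that $W=e+r^2$.

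*Proof of Lemma 3.1.* Consider one round, and mark the new quantities by primes. Let $q=m^2\le\kappa$ and $I=f(\theta,\alpha')-f(\theta,\alpha)$.

Each ascent step gains at least half the squared norm of its gradient. By Cauchy-Schwarz, $\|\alpha'-\alpha\|^2\le2qI$. By the PL inequality and monotonicity of the ascent, $g(\theta)-f(\theta,\alpha')\le\kappa I/q$.

Put $\hat r=\|h-H(v,\alpha')\|$. Then $\hat r^2\le2r^2+16qI$ and $\|\theta-\hat\theta(v,\alpha')\|=\hat r/p$. Therefore $r'\le\hat r/p$, and by $(p+1)$-smoothness,

$$\xi:=f(\theta,\alpha')+\tfrac p2\|\theta-v\|^2-\tilde f(v,\alpha')\le\hat r^2/p .$$

Since $p=64q$, we obtain $\xi+r'^2\le\frac12(r^2+I)$.

Using $\theta$ as a trial point in the definition of $\tilde f(v,\alpha)$ gives $e'\le e-I+\xi$. Using it in the definition of $\tilde g(v)$ gives $e'\le\kappa I/q+\xi$. Hence

$$W'\le W-\tfrac12(r^2+I),\qquad W'\le\frac{3\kappa}{2q}(r^2+I).$$

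Together these give $W'\le W/(1+q/(3\kappa))\le \exp(-q/(4\kappa))\,W$. After $J$ rounds the factor is at most $\exp(-12.5)<\rho$. The call counts are $J$ and $Jm^2$. ∎

Repeating Track drives $e$ to zero, so $\tilde g=\sup_\alpha\tilde f(\cdot,\alpha)$. Thus $\tilde g+\|\cdot\|^2$ is convex. By the definition of $\tilde g$, the function $\tilde g-\frac p2\|\cdot\|^2$ is concave. It follows that $\nabla\tilde g$ exists and is $p$-Lipschitz.

We will also use the following fact. If $\phi\ge0$ is differentiable and $\phi-\frac L2\|\cdot\|^2$ is concave, then

$$\phi(x)\le2\phi(v)+L\|x-v\|^2,\qquad\|\nabla\phi(v)\|^2\le2L\phi(v).\tag{7}$$

The first inequality is midpoint concavity at $x$ and $2v-x$. The second follows from a gradient step.

For a center $c$, let $\Phi_c=\tilde g+2\|\cdot-c\|^2$. This function is $2$-strongly convex. Denote its minimizer by $x^*$ and its minimum by $\Phi_c^*$, and define

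$$\mathcal E_c(S)=\Phi_c(v)-\Phi_c^*+W(S).$$

**Lemma A.5.** *$\mathcal E_c(\mathrm{Phase}_c(S))\le\frac14\mathcal E_c(S)$.*

*Proof.* Drop the subscript $c$, and write $\mathcal E=\mathcal E_c(S)$ and $N=128m$. Let $(v_k,\alpha_k,h_k)$ be the state after Track in step $k$, with errors $W_k$ and $r_k$. Put

$$\Psi_k=\tilde f(\cdot,\alpha_k)+2\|\cdot-c\|^2,\qquad\lambda_k(x)=\Psi_k(v_k)-\tfrac12r_k^2+\langle G_k,x-v_k\rangle .$$

The function $\Psi_k$ is $2$-strongly convex and $6$-smooth, and $\|G_k-\nabla\Psi_k(v_k)\|=r_k$. Applying (7) to $\Phi-\Psi_k$ with $L=p+2$, we get

$$\lambda_k(x)+\tfrac12\|x-v_k\|^2\le\Psi_k(x)\le\Phi(x)\le\lambda_k(x)+2p\|x-v_k\|^2+2W_k.\tag{8}$$

*Progress of the iterates.* Let $y_k=z_k-v_k$, so that $x_k=v_k-\tau y_k$. Since $2p\tau^2=\frac18$, (8) yields

$$\begin{aligned}\Phi(x_{k+1})&\le\lambda_k(v_k)-\tfrac78\tau^2\|G_k\|^2+2W_k,\\ \lambda_k(v_k)&\le\Phi(x_k)+\tau\langle G_k,y_k\rangle,\\ \lambda_k(v_k)&\le\Phi^*+\langle G_k,v_k-x^*\rangle-\tfrac12\|v_k-x^*\|^2 .\end{aligned}$$

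Convexity of the squared norm gives

$$\begin{aligned}\tfrac12\|z_{k+1}-x^*\|^2\le{}&\tfrac{1-\tau}2\|z_k-x^*\|^2+\tfrac\tau2\|v_k-x^*\|^2\\&-\tau\langle G_k,\,v_k-x^*+(1-\tau)y_k\rangle+\tfrac{\tau^2}2\|G_k\|^2 .\end{aligned}$$

Add these four inequalities with weights $1,\ 1-\tau,\ \tau,\ 1$. For $V_k=\Phi(x_k)-\Phi^*+\frac12\|z_k-x^*\|^2$ we obtain

$$V_{k+1}\le(1-\tau)V_k-\tfrac38\tau^2\|G_k\|^2+2W_k.\tag{9}$$

Let $\Sigma=\sum_{k=0}^NW_k$ and $U=V_0+2\Sigma$, noting that $V_0\le\frac32\mathcal E$. By (9),

$$\max_{k\le N}V_k\le U,\qquad\tau\sum_{k<N}V_k\le U,\qquad\tau^2\sum_{k<N}\|G_k\|^2\le3U .$$

Also $\|y_k\|^2\le\|z_k-x_k\|^2\le4V_k$. By (7) with $L=2p$, it follows that $\Phi(v_k)-\Phi^*\le3V_k$.

*Total error of the warm starts.* Let $B_k=\Phi(v_{k+1})-\lambda_k(v_{k+1})$. By (8) and the Lipschitz bound on $H$,

$$W(v_{k+1},\alpha_k,h_k)\le(\Phi-\Psi_k)(v_{k+1})+2r_k^2+8\|v_{k+1}-v_k\|^2\le16B_k+2W_k .$$

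So Lemma 3.1 gives $W_{k+1}\le\rho(16B_k+2W_k)$, and also $W_0\le\rho\mathcal E$.

With $\beta=(1-\tau)/(1+\tau)$, the updates read

$$y_{k+1}=\beta(y_k-\tau G_k),\qquad v_{k+1}-v_k=\beta\tau y_k-(1+\beta)\tau^2G_k .$$

Since $\lambda_k(v_k)\ge\Phi(v_k)-2W_k$, we have

$$B_k\le\Phi(v_{k+1})-\Phi(v_k)+2W_k+2\tau^2\|G_k\|^2-\beta\tau\langle G_k,y_k\rangle .$$

The update of $y_k$ gives $-2\tau\langle G_k,y_k\rangle\le\beta^{-2}\|y_{k+1}\|^2-\|y_k\|^2$. Since $\beta^{-2}\le1+5\tau\le2$,

$$-\beta\tau\sum_{k<N}\langle G_k,y_k\rangle\le\|y_N\|^2+\tfrac52\tau\sum_{k<N}\|y_k\|^2\le14U .$$

Therefore $\sum_{k<N}B_k\le3U+U+6U+14U=24U$, and

$$\Sigma\le\rho(\mathcal E+384U+2\Sigma)\le\rho(577\mathcal E+770\Sigma).$$

This gives $\Sigma\le\mathcal E/100$. Finally, (9) and $N\tau=4$ bound the error of the returned state by

$$3V_N+W_N\le\tfrac92\exp(-4)\,\mathcal E+7\Sigma\le\tfrac14\mathcal E.\qquad∎$$

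*Proof of Theorem 3.2.* We follow the three steps of the main routine.

*Step 1.* Smoothness gives $\|\nabla_\alpha f(0,0)\|\le\sqrt{2\Delta}$. Take $\theta$ of norm $\sqrt\Delta$, pointing opposite to $\nabla_\theta f(0,0)$. By the PL inequality and smoothness,

$$g(0)-\Delta\le g(\theta)\le f(\theta,0)+3\kappa\Delta\le g(0)-\sqrt\Delta\,\|\nabla_\theta f(0,0)\|+\tfrac12\Delta+3\kappa\Delta .$$

So $\|\nabla_\theta f(0,0)\|\le5\kappa\sqrt\Delta$. The initial state therefore has $r\le10\kappa\sqrt\Delta$ and $e\le\Delta+r^2/p$, whence $W\le201\kappa^2\Delta$. After $R$ applications of Track, $W\le\Delta$.

*Step 2.* Let $\Pi=\tilde g(v)+W(S)\ge g^*$. Initially $\Pi\le g^*+2\Delta$, and hence $\mathcal E_v(S)\le2\Delta=b$.

Consider one iteration with center $c$. Let $\mathcal E=\Pi-\Phi_c^*$ be its initial error, $S^+$ its output, $v^+$ the new point, and $d=v^+-c$. Lemma A.5 says that

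$$\Pi^++2\|d\|^2-\Phi_c^*\le\mathcal E/4 .$$

In particular $\Pi^++2\|d\|^2\le\Pi$, so $\sum\|d\|^2\le\Delta$ over the whole loop. Lemma A.5 also gives $\|v^+-x^*\|^2\le\mathcal E/4$.

For every $x$ we have $\Phi_{v^+}(x)=\Phi_c(x)-4\langle x-v^+,d\rangle-2\|d\|^2$. Hence

$$\begin{aligned}\Pi^+-\Phi_{v^+}(x)&\le\mathcal E/4-\|x-x^*\|^2+4\langle x-v^+,d\rangle\\&\le\mathcal E/4+8\|d\|^2+\|x^*-v^+\|^2\le\mathcal E/2+8\|d\|^2 .\end{aligned}$$

Maximizing over $x$ shows that the invariant $\mathcal E_v(S)\le b$ is preserved. The successive values of $b$ sum to at most $4\Delta+16\sum\|d\|^2\le20\Delta$. So the loop stops after at most $1280Q$ phases.

*Step 3.* On entry, $\|c-x^*\|^2\le b\le\varepsilon^2/64$. Therefore $\|\nabla\tilde g(x^*)\|=4\|c-x^*\|\le\varepsilon/2$. After $R$ phases, the error $\mathcal E=\mathcal E_c(S)$ satisfies $\sqrt{\mathcal E}\le\varepsilon/(400\kappa)$.

By (7), $\|H-\nabla\tilde g(v)\|^2\le2(p+2)e$ and $\|\nabla_\alpha\tilde f\|^2\le4e$. The output $\theta=v-h/p$ lies within $r/p$ of $\hat\theta(v,\alpha)$, and $\|v-x^*\|^2\le\mathcal E$. Consequently,

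$$\|\nabla_\theta f(\theta,\alpha)\|\le\varepsilon/2+3p\sqrt{\mathcal E},\qquad\|\nabla_\alpha f(\theta,\alpha)\|\le3\sqrt{\mathcal E}.$$

The two facts at the start of the appendix give $\|\nabla g(\theta)-\nabla_\theta f(\theta,\alpha)\|\le3\kappa\sqrt{\mathcal E}$. Since $p\le64\kappa$, the three gradients $\nabla_\theta f$, $\nabla_\alpha f$ and $\nabla g$ all have norm at most $\varepsilon$.

In total, Track is applied $O(m(Q+\log2\kappa))$ times. Lemma 3.1 now gives the stated call counts. ∎
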